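# The exact complexity of FISTA under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aujol, Dossal and Rondepierre showed that FISTA, with a friction parameter $\alpha$ chosen from the target accuracy $\varepsilon$ and not from the growth constant $\mu$, reaches an $\varepsilon$-solution in about $8e^2\sqrt{L/\mu}\,\log(1/\varepsilon)$ iterations, where $8e^2\approx59.1$. We determine the best constant in this statement: it is $C_*\approx4.671$. Our upper bound is explicit. It holds with this constant for every convex composite function with quadratic growth and $L/\mu\ge16$, whether or not the minimizer is unique. Any smaller constant fails for every $\alpha\geq3$, even if $\mu$ is known, once $\mu/L$ is small and $\varepsilon$ is below a fixed power of $\mu/L$. Moreover, no prescribed nondecreasing momentum sequence that is independent of $\mu$ achieves a smaller constant for all $\mu$.

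**Key-words:** FISTA, Nesterov acceleration, quadratic growth, Lyapunov analysis, lower bounds.

## 1 Introduction

Let $F=f+h$ be a convex composite function, where $\nabla f$ is $L$-Lipschitz, and suppose that $F$ grows quadratically away from its minimizers with constant $\mu$. Put $\kappa=\mu/L$. Accelerated methods minimize such functions in $\mathcal O(\kappa^{-1/2}\log(1/\varepsilon))$ iterations. Most of them take $\mu$ as an input or estimate it while running.

Aujol, Dossal and Rondepierre [7] found that FISTA [8], with the momentum $n/(n+\alpha)$ of [11, 17], needs to do neither. If $\alpha\approx3\log(1/\varepsilon)$, then about $8e^2\kappa^{-1/2}\log(1/\varepsilon)$ iterations suffice, provided that the minimizer is unique and $\kappa$ is below an unspecified threshold. Uniqueness was removed in [5], with the same constant. This constant is about ten times those reported for the best restart schemes. It was not known whether the gap comes from FISTA or from its analysis, nor whether another momentum rule would do better.

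We answer both questions in terms of one number, $C_*\approx4.671$, defined in (6).

- **Upper bound (Theorem 1).** For $\kappa\le1/16$, the constant $8e^2$ can be replaced by $C_*$. As in [7], the choice of $\alpha$ uses $\varepsilon$, $L$ and a bound on the initial gap, but not $\mu$. To our knowledge, $C_*$ is smaller than every published constant for a method that does not know $\mu$ on this class.
- **No better $\alpha$ (Theorem 2(i)).** When $\kappa$ is small and $\varepsilon$ is below a power of $\kappa$, the constant cannot be lowered by any $\alpha\geq 3$, even for smooth functions with a unique minimizer.
- **No better monotone rule (Theorem 2(ii)).** Replace $n/(n+\alpha)$ by any prescribed nondecreasing sequence in $[0,1)$, which may depend on $\varepsilon$ but not on $\mu$. For small $\varepsilon$, it cannot achieve a constant below $C_*$ for all $\mu$.

Section 2 gives the setting, the main theorems and the comparison with earlier work. Section 3 studies a one-dimensional continuous dynamic, which explains the value of $C_*$. Sections 4 and 5 establish the finite time upper and lower bounds from which the main theorems follow. The technical lemmas are proved in the appendices.

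## 2 Iteration count for an ε-solution

### 2.1 Setting and notations

We work in a finite-dimensional Euclidean space. Throughout, $F=f+h$, where $f$ is convex with an $L$-Lipschitz gradient and $h$ is proper, convex and lower semicontinuous. The set $X^*$ of minimizers is nonempty, $F^*=\min F$, and $F(x_0)<\infty$. We assume quadratic growth on the initial sublevel set only:

$$F(x)\le F(x_0)\ \Longrightarrow\ F(x)-F^*\ge\frac\mu2\,d(x,X^*)^2.\tag{$\mathcal G^2_\mu$}$$

This covers strongly convex functions and the LASSO [10].

Let $x^+=\operatorname{prox}_{h/L}(x-\nabla f(x)/L)$. We consider the iterations

$$x_{-1}=x_0,\qquad y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n^+,\tag{1}$$

with $\beta_n\in[0,1)$. FISTA is the case $\beta_n=n/(n+\alpha)$ with $\alpha\ge3$. We use the following standard inequality [8, Lemma 2.3]: for all $y$ and $z$,

$$\tfrac2L\big(F(y^+)-F(z)\big)\le\|y-z\|^2-\|y^+-z\|^2.\tag{2}$$

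As in [7], a point $x$ is an **$\varepsilon$-solution** if $\|g(x)\|\le\varepsilon$, where $g(x)=L(x-x^+)$. When $h=0$ we have $g=\nabla F$. Taking $y=z=x$ in (2) gives

$$\|g(x)\|^2\le2L(F(x)-F^*).\tag{3}$$

### 2.2 State-of-the-art bounds in terms of ε-solution

By (3), a rate $F(x_n)-F^*=\mathcal O(e^{-c\sqrt\kappa\,n})$ yields an $\varepsilon$-solution after about $C\kappa^{-1/2}\log(1/\varepsilon)$ iterations, with $C=2/c$. The table lists these constants for small $\kappa$. The values for [1, 6, 14, 16] are derived from the rates collected in [4, Section 2.2].

| Method | Uses $\mu$ | Additional assumption on $F$ | $C$ |
|---|---|---|---|
| FISTA [7, Theorem 3] | no | unique minimizer | $8e^2\approx59.1$ |
| FISTA [5] | no | coercive | $8e^2\approx59.1$ |
| FISTA [7, Theorem 4] | no | smooth, flat, unique minimizer | $11e^2/2\approx40.6$ |
| Adaptive restart [3] | no | | $14.4$ |
| Adaptive restart [1] | no | | $8e/\log15\approx8.03$ |
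| Restart scheme of [16] | no | | $4\sqrt2\approx5.66$ |
| **FISTA, Theorem 1** | **no** | | $C_*\approx\mathbf{4.671}$ |
| Periodic restart [14] | yes | | $2e\approx5.44$ |
| V-FISTA [4] | yes | | $4$ |
| Heavy ball scheme [6] | yes | unique minimizer | $2+\sqrt2\approx3.41$ |

### 2.3 The exact constant of FISTA

The function

$$J(\theta)=\frac{\theta(1-\theta)(2-\theta)}{2-3\theta}=\theta+\frac{\theta^3}{2-3\theta}$$

is an increasing bijection from $[0,2/3)$ onto $[0,\infty)$. Define

$$\Theta(u)=J^{-1}(u^2),\qquad r(u)=\frac{\Theta(u)}u,\qquad\Psi(\tau)=\int_0^\tau r(u)\,du,$$

with $r(0)=0$. Since $\Theta(u)\le\min(u^2,2/3)$, the function $r$ is uniformly continuous on $[0,\infty)$. By Fubini's theorem,

$$\Psi(\tau)=\frac12\int_0^{2/3}\log_+\frac{\tau^2}{J(\theta)}\,d\theta .\tag{4}$$

The substitution $u^2=J(\theta)$ gives the closed form

$$\Psi(\tau)=\Theta(\tau)+\tfrac16\varphi(\Theta(\tau)),\qquad\varphi(\theta)=\log\frac{(1-\theta)^3(1-\theta/2)^6}{(1-3\theta/2)^2}.\tag{5}$$

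We have $\varphi(0)=0$ and $\varphi\to\infty$ at $2/3$, and $\varphi'$ has the sign of $-7\theta^2+12\theta-4$. Hence $\varphi$ has exactly one zero $\theta_*$ in $(0,2/3)$, where it passes from negative to positive values. Evaluating $\varphi$ shows that $0.613<\theta_*<0.6133$. Set

$$\tau_*=\sqrt{J(\theta_*)}\approx1.432,\qquad C_*=\frac{2\tau_*}{\theta_*}\approx4.671.\tag{6}$$

The derivative of $\Psi(\tau)/\tau$ is $-\varphi(\Theta(\tau))/(6\tau^2)$. Therefore

$$\Psi(\tau_*)=\theta_*,\qquad\Psi(\tau)\le\frac{2\tau}{C_*}\quad\text{for all }\tau\ge0.\tag{7}$$

**Theorem 1.** *Let $F$ satisfy $\mathcal G^2_\mu$, let $M_0\ge F(x_0)-F^*$, and let $0<\varepsilon\le\sqrt{2LM_0}$. Put*

$$\ell_1=\log\frac{13\sqrt{LM_0}}\varepsilon,\qquad\ell_\varepsilon=\ell_1+\tfrac12\log\ell_1,$$

$$\alpha_\varepsilon=\frac{2\ell_\varepsilon}{\theta_*},\qquad n_\varepsilon=C_*\max\Big(4,\frac1{\sqrt\kappa}\Big)\,\ell_\varepsilon .$$

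*For every $n\ge n_\varepsilon$, the iterate $x_n$ of FISTA with parameter $\alpha_\varepsilon$ satisfies $F(x_n)-F^*\le\varepsilon^2/(2L)$ and is an $\varepsilon$-solution.*

For the converse, a **smooth instance** with parameters $(L,\kappa,M_0)$ consists of:

- a convex function $F=f$ on a finite-dimensional space, with an $L$-Lipschitz gradient, which has a unique minimizer $x^*$ and satisfies $F(x)-F^*\ge\frac{\kappa L}2\|x-x^*\|^2$ everywhere;
- a point $x_0$ with $F(x_0)-F^*=M_0$.

**Theorem 2.** *Let $0<C<C_*$. For $L,M_0,\varepsilon>0$ write $\ell=\log(\sqrt{LM_0}/\varepsilon)$. There exist $0<\kappa_1<\kappa_0\le1/16$ and $p,\ell_0>0$, depending only on $C$, with the following properties.*

*(i) If $\kappa\le\kappa_0$ and $\varepsilon\le\kappa^p\sqrt{LM_0}$, then for every $\alpha\ge3$ there is a smooth instance with parameters $(L,\kappa,M_0)$ on which no FISTA iterate $x_n$ with $n\le C\ell/\sqrt\kappa$ is an $\varepsilon$-solution.*

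*(ii) If $\ell\ge\ell_0$, then for every nondecreasing sequence $(\beta_n)$ in $[0,1)$ there are $\kappa\in[\kappa_1,\kappa_0]$ and a smooth instance with parameters $(L,\kappa,M_0)$ on which no iterate $x_n$ of (1) with $n\le C\ell/\sqrt\kappa$ is an $\varepsilon$-solution.*

We deduce both results from Theorems 3 and 4, which are proved in Sections 4 and 5.

**Proof of Theorem 1.** Decreasing $\mu$ if necessary, we may assume $\kappa\le1/16$. Then $n_\varepsilon=\tau_*\alpha_\varepsilon/\sqrt\kappa$. Since $\ell_1>2$, we have $\alpha_\varepsilon\ge3$. For $n\ge n_\varepsilon$, Theorem 3 applies with $\tau=\tau_*+\sqrt\kappa/3<1.52$. As $\Theta$ is increasing,

$$\Psi(\tau)\ge\theta_*+\frac{\theta_*\sqrt\kappa}{3\tau}\ge\theta_*+\frac{\sqrt\kappa}8\ge\theta_*+\frac\kappa2 .$$

We also have $3\tau^2<7$, $2/\theta_*<3.27$ and $\ell_\varepsilon\le1.2\,\ell_1$. Hence

$$F(x_n)-F^*\le7e\,\alpha_\varepsilon e^{-2\ell_\varepsilon}M_0=\frac{7e\,\alpha_\varepsilon}{169\,\ell_1}\,\frac{\varepsilon^2}L\le\frac{\varepsilon^2}{2L}.$$

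Inequality (3) completes the proof. ∎

**Proof of Theorem 2.** Choose $\eta\in(0,1]$ with $(2/C_*+2\eta)C<2$, and take $\kappa_0$ and $B$ from Theorem 4. Put $N=\lfloor C\ell/\sqrt\kappa\rfloor$ and

$$\Sigma=\sqrt\kappa\sum_{n=0}^Nr\Big(\frac{\sqrt\kappa}{1-\beta_n}\Big).$$

Since $\sqrt\kappa(N+1)\le C\ell+1$, Theorem 4 gives the required instance as soon as $N\ge1$ and

$$\Sigma+\eta(C\ell+1)+B\log(N/\kappa)<2\ell.\tag{8}$$

(i) Here $\sqrt\kappa/(1-\beta_n)=\sqrt\kappa(1+n/\alpha)$, which is within $\sqrt\kappa$ of $\sqrt\kappa\,t/\alpha$ for all $t\in[n,n+1]$. Decrease $\kappa_0$ so that $r$ varies by at most $\eta$ on intervals of length $\sqrt{\kappa_0}$. By (7),

$$\Sigma\le\alpha\Psi\Big(\frac{\sqrt\kappa(N+1)}\alpha\Big)+\eta\sqrt\kappa(N+1)\le\Big(\frac2{C_*}+\eta\Big)(C\ell+1).$$

The assumption on $\varepsilon$ means $\ell\ge p\log(1/\kappa)$. Thus $\ell\geq p$ and $\log(N/\kappa)\le\log(C\ell)+3\ell/(2p)$, so (8) holds if $p$ is large enough.

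(ii) Put $s=\sqrt\kappa$ and $s_i=\sqrt{\kappa_i}$, and regard $\Sigma$ as a function of $s$. By (7), for all $\gamma,S>0$,

$$\int_0^Sr(s\gamma)\,ds=\frac{\Psi(S\gamma)}\gamma\le\frac{2S}{C_*}.$$

The index $n$ occurs in $\Sigma(s)$ only if $s\le C\ell/n$. Exchanging sum and integral gives

$$\int_{s_1}^{s_0}\Sigma(s)\frac{ds}s\le\frac2{C_*}\sum_{0\le n\le C\ell/s_1}\min\Big(s_0,\frac{C\ell}n\Big)\le\frac2{C_*}\Big(1+C\ell+C\ell\log\frac{s_0}{s_1}\Big).$$

Choose $\kappa_1$ with $\eta\log(s_0/s_1)\ge2/C_*$. Then some $s\in[s_1,s_0]$ satisfies $\Sigma(s)\le(2/C_*+\eta)(C\ell+1)$. Since $\log(N/\kappa)\le\log(C\ell\kappa_1^{-3/2})$, inequality (8) holds if $\ell_0$ is large enough. ∎

### 2.4 Comparisons

**Comparison with the earlier analysis of FISTA.** Theorem 1 divides the constant of [5, 7] by more than twelve and makes the threshold on $\kappa$ explicit. It also improves [7, Theorem 4], without the flatness assumption used there. The tuning $\alpha\approx3\log(1/\varepsilon)$ proposed in [7] was close to the best one: as $\kappa,\varepsilon\to0$, Theorem 3 gives it the constant $3\Psi^{-1}(2/3)\approx4.684$.

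**Comparison with restart and adaptive methods.** The worst-case comparison in [7, Section 2.4.3] favoured restarting. Theorem 1 reverses the order of the guarantees, even against the standard bound for a periodic restart tuned with $\mu$. Adaptive schemes keep an advantage of another kind: several of them, including the recent methods [9, 12, 13], do not need the accuracy in advance. Theorem 2 does not cover restarts, adaptive momentum, or steps other than $1/L$.

**Comparison with methods that know $\mu$.** Smaller constants are available when $\mu$ is known [4, 6], so the independence of $\mu$ in Theorem 2(ii) is essential. For strongly convex functions and the standard constant momentum, the exact rate is determined in [15]. Our lower bounds concern the quadratic growth class, in a dimension that depends on the parameters. We do not claim that $C_*$ is optimal on the strongly convex subclass.

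## 3 The continuous case

Normalize $\mu=1$ and consider $\ddot x+\frac1u\dot x+\nabla F(x)=0$. For such a constant friction, $r(u)$ is the decay rate that comes from the Lyapunov analysis of [6], and its maximum is the value $2-\sqrt2$ obtained there. The dynamic of FISTA has $u=t/\alpha$. Accumulating the rate up to time $t$ suggests the exponent $\alpha\Psi(t/\alpha)$, and optimizing over $\alpha$ leads to (7).

This argument is only a guide. The fact we need from continuous time concerns the potential $|x|$, a classical test case for inertial dynamics [2].

**Proposition 1.** *There is a unique $C^1$ function $\zeta:\mathbb R\to\mathbb R$ such that $\zeta(t)=-t$ for $t\le0$ and*

$$\ddot\zeta+\dot\zeta+\operatorname{sign}\zeta=0\quad\text{on }\{\zeta\ne0\}.$$

*Its zeros are isolated. The energy $\mathcal E=2|\zeta|+\dot\zeta^2$ is nonincreasing, and $\mathcal E(t)=\mathcal O(e^{-\theta t})$ as $t\to+\infty$ for every $\theta<2/3$. If $0<\theta<2/3$ and $u^2<J(\theta)$, then*

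$$\int_{t_0}^\infty e^{\theta t}\big(2|\zeta|-u^2\zeta^2\big)\,dt>0\qquad\text{for every }t_0\in[-\infty,\infty).\tag{9}$$

**Proof.** If $\zeta$ vanishes at $t_1$ with speed $c>0$, then $|\zeta(t_1+t)|=(1+c)(1-e^{-t})-t$ until the next zero. This arc is strictly concave, lasts at least $\log(1+c)$, and ends with nonzero speed. Along each arc $\dot{\mathcal E}=-2\dot\zeta^2\ge-2\mathcal E$, so $\mathcal E(t)\ge e^{-2t}$ for $t\ge0$. The zeros therefore cannot accumulate, which gives existence and uniqueness.

For $\theta\in[0,2/3)$ put $\lambda=1-\theta/2$ and

$$V_\theta=\mathcal E+2\lambda\zeta\dot\zeta+\lambda(1-\theta)\zeta^2=2|\zeta|+(\dot\zeta+\lambda\zeta)^2-\tfrac{\lambda\theta}2\zeta^2 .$$

For $t\ge0$ we have $|\zeta|\le1/2$, so $V_\theta\ge0$. For $t\le0$ we have $V_\theta=1+\theta|t|+\lambda(1-\theta)t^2>0$. Away from the zeros, differentiation gives

$$\frac d{dt}\big(e^{\theta t}V_\theta\big)=-\Big(1-\frac{3\theta}2\Big)e^{\theta t}\big(2|\zeta|-J(\theta)\zeta^2\big).\tag{10}$$

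With $\theta=0$, this shows that $|\zeta|$ is integrable on $[0,\infty)$. So is $\dot\zeta^2=-\dot{\mathcal E}/2$. The monotone function $\mathcal E$ is thus integrable and tends to $0$.

Consequently $V_\theta\sim\mathcal E$ at $+\infty$, and the right side of (10) is eventually nonpositive. This gives $\mathcal E=\mathcal O(e^{-\theta t})$ for every $\theta<2/3$. In particular $e^{\theta t}V_\theta\to0$ at $+\infty$.

For $\theta>0$, integrating (10) now gives $\int_{t_0}^\infty e^{\theta t}(2|\zeta|-J(\theta)\zeta^2)\,dt\ge0$, also when $t_0=-\infty$. Adding the positive quantity $(J(\theta)-u^2)\int_{t_0}^\infty e^{\theta t}\zeta^2\,dt$ yields (9). ∎

## 4 Discrete non asymptotic upper bound

### 4.1 A bound valid at every iteration

**Theorem 3.** *Let $F$ satisfy $\mathcal G^2_\mu$ and let $\alpha\ge3$. For all $n\ge0$ and all $0<\tau\le\sqrt\kappa\,(n/\alpha+1/3)$, the iterates of FISTA satisfy*

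$$F(x_n)-F^*\le e\,\alpha\max(1,3\tau^2)\,\exp\Big(-\alpha\Psi(\tau)+\frac{\alpha\kappa}2\Big)\,\big(F(x_0)-F^*\big).$$

The analysis of [7] uses one Lyapunov energy. We use a sum of energies of increasing polynomial degree, weighted so that the error term of each cancels the dissipation of the previous one. Polynomially weighted energies, and the idea of using one degree to control the next, go back to Su, Boyd and Candès [17]. Working with the distance to $X^*$ follows [4, 5]. The new ingredient is a discrete family for which the cancellation is exact at every $n$.

### 4.2 Proof of Theorem 3

Put

$$w_n=\tfrac2L(F(x_n)-F^*),\qquad\delta_n=\|x_n-x_{n-1}\|^2,\qquad d_n=d(x_n,X^*)^2 .$$

Apply (2) with $y=y_n$, first with $z=x_n$ and then with $z$ the projection of $x_n$ on $X^*$. In the second case use

$$\|y_n-z\|^2=(1+\beta_n)\|x_n-z\|^2-\beta_n\|x_{n-1}-z\|^2+\beta_n(1+\beta_n)\delta_n$$

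and $\|x_{n-1}-z\|^2\ge d_{n-1}$. For any momentum in $[0,1)$, we obtain

$$w_{n+1}+\delta_{n+1}\le w_n+\beta_n^2\delta_n,\tag{11}$$

$$w_{n+1}+d_{n+1}\le(1+\beta_n)d_n-\beta_nd_{n-1}+\beta_n(1+\beta_n)\delta_n.\tag{12}$$

By (11), the mechanical energy $w_n+\delta_n$ is nonincreasing. Hence $w_n\le w_0$, and $\mathcal G^2_\mu$ gives $\kappa d_n\le w_n$.

Let $K=\lfloor\alpha/3\rfloor-1$ and $\sigma=n+\alpha$. For $0\le k\le K$ define

$$\lambda_k=\alpha-k-1,\qquad\pi_n^k=\prod_{j=1}^{2k}(\sigma-j),\qquad W_n^k=(\sigma-1)(\sigma-1-2k)\,\pi_n^k,$$

$$E_n^k=\pi_n^k\Big[(\sigma-1-2k)\big((\sigma-1)w_n+(n+k)\delta_n+\lambda_kd_n\big)-\lambda_k\,n\,d_{n-1}\Big].$$

**Lemma 1.** *For $0\le k\le K$ and $n\ge0$,*

$$E_{n+1}^k-E_n^k\le\sigma\Big[-(\alpha-3k-3)\,\pi_n^k+\frac{2k(\alpha-k)(\alpha-2k)}\kappa\,\pi_n^{k-1}\Big]w_n,\tag{13}$$

$$E_n^k\ge\Big[W_n^k-\frac{k\lambda_k}\kappa W_n^{k-1}\Big]w_n.\tag{14}$$

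*For $k=0$ the terms of index $k-1$ are absent.*

The proof is in Appendix A. Set $c_0=1$ and, for $1\le k\le K$,

$$\frac{c_k}{c_{k-1}}=\frac{\kappa(\alpha-3k)}{2k(\alpha-k)(\alpha-2k)}=\frac\kappa{\alpha^2J(2k/\alpha)} .$$

Define $V_n=\sum_{k=0}^Kc_kE_n^k$ and $T_n=\sum_{k=0}^Kc_kW_n^k$.

**Step 1: $V_n$ is a Lyapunov sequence.** The sum of the inequalities (13) with weights $c_k$ telescopes to

$$V_{n+1}-V_n\le-c_K(\alpha-3K-3)\,\sigma\pi_n^Kw_n\le0 .$$

Since $c_kk\lambda_k/\kappa\le c_{k-1}/2$, inequality (14) gives $V_n\ge T_nw_n/2$. Since $\delta_0=0$ and $\lambda_k\le\alpha-1$, we have $V_0\le T_0(w_0+d_0)$. Therefore

$$w_n\le2\Big(1+\frac1\kappa\Big)\frac{T_0}{T_n}\,w_0.\tag{15}$$

**Step 2: bounds on $T_0$ and $T_n$.** The first term of $T_n$ is $(\sigma-1)^2$. The ratio of its terms of indices $k$ and $k-1$ is

$$\frac{\kappa(\sigma-2k)(\sigma-2k-1)}{\alpha^2J(2k/\alpha)} .$$

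For $n=0$ this ratio is at most $\kappa(\alpha-3)/(2k)$. Thus $T_0\le(\alpha-1)^2e^{\kappa(\alpha-3)/2}$.

For general $n$ we have $\sigma-2k-1\ge n+\alpha/3$, so the ratio is at least $\tau^2/J(2k/\alpha)$. Let

$$\chi(z)=\log_+\frac{\tau^2}{J(2z/\alpha)},\qquad0<z<\alpha/3 .$$

This function is nonincreasing. Keeping only the largest term of $T_n$ gives $T_n\ge(\sigma-1)^2\exp\big(\sum_{k=1}^K\chi(k)\big)$. Moreover $\sqrt\kappa\,(\sigma-1)/(\alpha-1)\ge\tau$ and $1+\kappa\le e^{3\kappa/2}$. Hence (15) yields

$$w_n\le\frac2{\tau^2}\exp\Big(\frac{\alpha\kappa}2-\sum_{k=1}^K\chi(k)\Big)w_0.\tag{16}$$

**Step 3: from the sum to $\Psi$.** If $\alpha\tau^2\le2$, then $\alpha\Psi(\tau)\le\alpha\tau^2/2\le1$, and the theorem follows from $w_n\le w_0$. Suppose now that $\alpha\tau^2>2$. By (4), $\int_0^{\alpha/3}\chi=\alpha\Psi(\tau)$. Using $J(\theta)\ge\theta$ and $K+1\ge\alpha/6$, we get

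$$\int_0^1\chi\le1+\log\frac{\alpha\tau^2}2,\qquad\int_{K+1}^{\alpha/3}\chi\le\log_+(3\tau^2).$$

Therefore

$$\sum_{k=1}^K\chi(k)\ge\int_1^{K+1}\chi\ge\alpha\Psi(\tau)-1-\log\frac{\alpha\tau^2}2-\log_+(3\tau^2).$$

Inserting this in (16) proves the theorem. ∎

## 5 Discrete non asymptotic lower bound

### 5.1 A bound for every nondecreasing momentum

**Theorem 4.** *For every $\eta\in(0,1]$ there exist $\kappa_0\in(0,1/16]$ and $B>0$ with the following property. Let $\kappa\le\kappa_0$, $N\ge1$ and $L,M_0>0$. Let $(\beta_n)$ be nondecreasing in $[0,1)$, and put $u_n=\sqrt\kappa/(1-\beta_n)$. There is a smooth instance with parameters $(L,\kappa,M_0)$ on which the iterates (1) satisfy, for all $n\le N$,*

$$\|\nabla F(x_n)\|^2\ge LM_0\Big(\frac\kappa N\Big)^B\exp\Big(-\sqrt\kappa\sum_{j=0}^N\big(r(u_j)+\eta\big)\Big).$$

For FISTA and small $\kappa$, the exponent is $\alpha\Psi(\sqrt\kappa N/\alpha)$, up to a small multiple of $\sqrt\kappa N$ and logarithmic terms. It thus matches Theorem 3.

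The main part of the instance is a weighted $\ell^1$ norm, whose coordinates reach zero at different times and then oscillate like $\zeta$. A coordinate far from zero violates the growth inequality, but the oscillating coordinates compensate for it by (9). It is enough to arrange this along the iterates, because taking a maximum with a quadratic then enforces growth everywhere.

### 5.2 Proof of Theorem 4

Fix $\kappa\le1/16$, $N$ and $(\beta_n)$. Put $\Lambda=\log(N/\kappa)$. The constants in $\mathcal O(\Lambda)$ are absolute, and those in $\mathcal O_\eta(\Lambda)$ depend only on $\eta$. Intervals of indices consist of integers.

A **trajectory** is a lower semicontinuous convex function $G\ge0$ on a finite-dimensional space, with $G(0)=0$, together with a sequence such that $x_{-1}=x_0$ and

$$x_{n+1}=\operatorname{prox}_G\big(x_n+\beta_n(x_n-x_{n-1})\big).$$

Its **margin** is $S_n=2(1-\kappa)G(x_n)-\kappa\|x_n\|^2$. We use three elementary facts.

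- **(a)** For $m>0$, replacing $G$ by $mG(\cdot/\sqrt m)$ and $x_n$ by $\sqrt m\,x_n$ gives a trajectory. This multiplies $G(x_n)$, $S_n$ and $\|x_n\|^2$ by $m$.
- **(b)** The direct sum of two trajectories is a trajectory, and these three quantities add.
- **(c)** If $G\ge G_1$, $x=\operatorname{prox}_{G_1}(y)$ and $G(x)=G_1(x)$, then $x=\operatorname{prox}_G(y)$.

We say that $[a,b]\subset[0,N]$ **has cost** $c\ge0$ if some trajectory satisfies

- $G(x_0)\le1$, and $S_n\ge-1$ for all $n$;
- $S_n\ge0$ for all $n\ge a$;
- $\min(S_n,\|x_n\|^2)\ge e^{-c}$ for all $n\in[a,b]$.

**Lemma 2.** *If $[a,b]$ has cost $c$ and $[b+1,b']$ has cost $c'$, then $[a,b']$ has cost $c+c'+\log4$.*

**Proof.** Scale the two trajectories by $1/2$ and $e^{-c}/4$, and take their direct sum. On $[a,b]$ the margin is at least $e^{-c}/2-e^{-c}/4$. After $b$ both margins are nonnegative. The remaining conditions follow from (a) and (b). ∎

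The next three lemmas treat small, large and nearly constant momentum. They are proved in Appendix B.

**Lemma 3.** *If $u_n\le\eta/8$ for all $n<b$, then $[0,b]$ has cost $\eta\sqrt\kappa\,b+\Lambda$.*

**Lemma 4.** *If $a\ge1$ and $\beta_a\ge1/2$, then $[a,b]$ has cost $\sqrt\kappa\sum_{n=a}^b(4/u_n+6\sqrt\kappa)+\mathcal O(\Lambda)$.*

**Lemma 5.** *Let $u>0$ and $\Theta(u)<\theta<2/3$. There is $\rho>0$, depending only on $u$ and $\theta$, with the following property. If $\kappa\le\rho$, $|u_n-u|\le\rho$ on $[a,b]$, and $a':=a+\lceil1/(\rho\sqrt\kappa)\rceil\le b$, then $[a',b]$ has cost $(\theta/u)\sqrt\kappa\,(b-a)+\mathcal O(\Lambda)$.*

**Step 1: the cost of $[0,N]$.** For each $u\in[\eta/8,8/\eta]$ choose $\theta\in(\Theta(u),2/3)$ with $\theta/u<r(u)+\eta$, and take $\rho$ from Lemma 5. Choose an open interval around $u$, of radius at most $\rho$, on which $\theta/u\le r(\cdot)+\eta$. By compactness, $[\eta/8,8/\eta]$ can be partitioned into finitely many intervals, each contained in one of finitely many such neighbourhoods. Take $\kappa_0\le1/16$ below all the corresponding $\rho$, and such that $16\sqrt{\kappa_0}\le\eta$.

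Let $b_0$ be the first index with $u_{b_0}>\eta/8$, or $b_0=N$ if there is none in $[0,N]$. Lemma 3 applies to $[0,b_0]$. For $b_0<n\le N$ we have $\beta_n\ge1/2$.

Because $(u_n)$ is nondecreasing, $[b_0+1,N]$ splits into a number of intervals $[a,b]$ that is bounded in terms of $\eta$. They are of two types.

- On the first type, $u_n>8/\eta$. Lemma 4 gives the cost $\eta\sqrt\kappa\,(b-a+1)+\mathcal O(\Lambda)$.
- On the second type, $u_n$ stays in one interval of the partition. By Lemma 4, $[a,\min(b,a'-1)]$ has cost $\mathcal O_\eta(\Lambda)$. Lemma 5 applies to $[a',b]$ if this interval is nonempty.

By Lemma 2, the interval $[0,N]$ has cost

$$c=\sqrt\kappa\sum_{j=0}^N\big(r(u_j)+\eta\big)+\mathcal O_\eta(\Lambda).$$

**Step 2: the instance.** Let $(G,(x_n))$ be the corresponding trajectory, and define

$$H=\max\Big(G,\ \frac{\kappa\|\cdot\|^2}{2(1-\kappa)}\Big),\qquad F(x)=\min_z\Big(H(z)+\tfrac12\|z-x\|^2\Big).$$

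All margins are nonnegative, so $H(x_n)=G(x_n)$ for all $n$. By (c), $(x_n)$ is also a trajectory of $H$.

The Moreau envelope $F$ is convex, and its gradient $\mathrm{Id}-\operatorname{prox}_H$ is $1$-Lipschitz. Moreover $F(0)=0$ and $\frac\kappa2\|x\|^2\le F(x)\le H(x)$. A unit gradient step on $F$ is the map $\operatorname{prox}_H$. Hence $(x_n)$ is exactly the sequence (1) for $F$, with $L=1$ and $h=0$.

Convexity gives $\|\nabla F(x)\|\,\|x\|\ge F(x)\ge\frac\kappa2\|x\|^2$. Since $0<F(x_0)\le1$, we conclude that

$$\|\nabla F(x_n)\|^2\ge\tfrac14\kappa^2e^{-c}F(x_0)\qquad(n\le N).$$

This is the claimed bound for $L=1$ and $M_0=F(x_0)$. Replacing $F$ by $Ls^2F(\cdot/s)$ and $x_0$ by $sx_0$, for a suitable $s>0$, gives any $L$ and $M_0$. ∎

## A Technical result of Section 4

**Proof of Lemma 1.** Write $\lambda=\lambda_k$ and $\pi_n=\pi_n^k$. Since $(\sigma-2k)\pi_{n+1}=\sigma\pi_n$,

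$$\frac{E_{n+1}^k}{\pi_n}=\sigma\big(\sigma w_{n+1}+(n+k+1)\delta_{n+1}+\lambda d_{n+1}\big)-\frac{\lambda(n+1)\sigma}{\sigma-2k}\,d_n .$$

Add (11) multiplied by $\sigma(n+k+1)$ to (12) multiplied by $\sigma\lambda$. Using $n+k+1+\lambda=\sigma$ and $\sigma\beta_n=n$, we find that the first term on the right is at most

$$\sigma(n+k+1)w_n+n(n+\lambda)\delta_n+\lambda(\sigma+n)d_n-\lambda n\,d_{n-1}.$$

Now subtract $E_n^k/\pi_n$. The terms in $d_{n-1}$ cancel. The coefficients of $w_n$, $\delta_n$ and $d_n$ are, respectively,

$$\sigma(n+k+1)-(\sigma-1)(\sigma-1-2k)=-(\alpha-3k-3)\sigma-(2k+1),$$

$$n(n+\lambda)-(\sigma-1-2k)(n+k)=-k(\alpha-1-2k)\le0,\tag{17}$$

$$\lambda\Big(n+1+2k-\frac{(n+1)\sigma}{\sigma-2k}\Big)=\frac{2k\lambda(\alpha-1-2k)}{\sigma-2k}.$$

For $k\ge1$ we have $\pi_n^k/(\sigma-2k)=(\sigma-2k+1)\pi_n^{k-1}\le\sigma\pi_n^{k-1}$. Together with $d_n\le w_n/\kappa$, this proves (13).

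For (14), use (17) and $\sqrt{d_{n-1}}\le\sqrt{d_n}+\sqrt{\delta_n}$:

$$\begin{aligned}\frac{E_n^k-W_n^kw_n}{\pi_n}&\ge n(n+\lambda)\delta_n+\lambda(\sigma-1-2k)d_n-\lambda n\big(\sqrt{d_n}+\sqrt{\delta_n}\big)^2\\&=\big(n\sqrt{\delta_n}-\lambda\sqrt{d_n}\big)^2-k\lambda d_n .\end{aligned}$$

For $k\ge1$ we have $\pi_n^k\le(\sigma-1)\prod_{j=1}^{2k-1}(\sigma-j)=W_n^{k-1}$. Using $d_n\le w_n/\kappa$ again gives (14). ∎

## B Technical results of Section 5

Define $v_0=0$, $v_{n+1}=\beta_nv_n+1$ and $z_n=\sum_{j=1}^nv_j$. These are the speed and the distance travelled on a slope equal to one. For $n\ge1$ we have $1\le v_n\le n$ and $z_n\le n^2$. Since $(\beta_n)$ is nondecreasing, induction also gives $v_n\le1/(1-\beta_n)$.

By (11), applied with $f=0$ and $L=1$, the energy $2G(x_n)+\|x_n-x_{n-1}\|^2$ is nonincreasing along proximal iterations.

### B.1 Proof of Lemma 3

Take $G(x)=3\kappa x^2/2$ on $\mathbb R$ and $x_0=1$. Then $S_n\ge\kappa x_n^2$ for all $n$. Put $\omega=\eta\sqrt\kappa/2$. For $n<b$ we have $(1-\beta_n)\omega\ge4\kappa\ge\omega^2+3\kappa$, and hence

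$$(1-\beta_n\omega)(1+\omega)\ge1+3\kappa .$$

If $x_n>0$ and $x_{n-1}\le(1+\omega)x_n$, it follows that

$$x_{n+1}\ge\frac{1-\beta_n\omega}{1+3\kappa}\,x_n\ge\frac{x_n}{1+\omega}.$$

By induction, $x_n^2\ge e^{-2\omega n}$ for $n\le b$. ∎

### B.2 Proof of Lemma 4

**Step 1: an oscillation that starts at a prescribed time.** Let $1\le j\le N$ with $\beta_j\ge1/2$. On $\mathbb R^2$ put $G=\max(G_0,A)$, where

$$G_0(p,q)=\begin{cases}(p-\frac14)_++\frac{3\kappa}2q^2&\text{if }p\ge0,\\+\infty&\text{otherwise,}\end{cases}\qquad A(p,q)=\frac p2-\frac1{16}-\kappa q .$$

We claim that the trajectory starting from $(z_j-\frac14,0)$ is

$$x_n=(z_j-z_n-\tfrac14,\,0)\ \ (n<j),\qquad x_j=(\tfrac14,\kappa),\qquad x_n=(0,q_n)\ \ (n>j),$$

where $q_{j-1}=0$, $q_j=\kappa$, and

$$q_{n+1}=\frac{q_n+\beta_n(q_n-q_{n-1})}{1+3\kappa}\qquad(n\ge j).\tag{18}$$

First, monotonicity of the energy for (18) gives $3\kappa q_n^2\le(1+3\kappa)\kappa^2$, so $q_n^2\le\kappa$. We now check each step using (c).

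- For $1\le n<j$, the point $x_n$ is the proximal step for $G_0$. Its first coordinate is at least $3/4$, so $G_0\ge A$ there.
- We have $y_{j-1}=(\frac34,0)$, so $x_j=\operatorname{prox}_A(y_{j-1})$. Moreover $A(x_j)=\frac1{16}-\kappa^2\ge G_0(x_j)$.
- For $n\ge j$, the first coordinate of $y_n$ is nonpositive; for $n=j$ this uses $\beta_j\ge1/2$. Hence $\operatorname{prox}_{G_0}(y_n)=(0,q_{n+1})$, and $A\le0$ at this point.

This proves the claim. The trajectory satisfies $G(x_0)\le N^2$ and

$$S_n\ge-N^4\ \ (n<j),\qquad\min(S_j,\|x_j\|^2)\ge\tfrac1{16},\qquad S_n\ge\kappa q_n^2\ \ (n\ge j).$$

After scaling, the choice $j=a$ shows that $[a,a]$ has cost $\mathcal O(\Lambda)$.

**Step 2: two oscillations out of phase.** Suppose $b>a$. Take the direct sum of the trajectories for $j=a$ and $j=a+1$, and call their second coordinates $q_n$ and $\tilde q_n$. Put $D_n=q_n\tilde q_{n+1}-q_{n+1}\tilde q_n$. Then $D_a=\kappa^2$, and (18) gives

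$$D_n=\frac{\beta_n}{1+3\kappa}D_{n-1}\qquad(n>a).$$

The Cauchy–Schwarz inequality gives $D_n^2\le2\kappa(q_n^2+\tilde q_n^2)\le q_n^2+\tilde q_n^2$. Since $-\log\beta\le2(1-\beta)$ for $\beta\in[\frac12,1]$, we obtain, for all $n>a$,

$$\min(S_n,\|x_n\|^2)\ge\kappa D_n^2\ge\kappa^5\exp\Big(-\sum_{i=a+1}^n\big(4(1-\beta_i)+6\kappa\big)\Big).$$

After scaling by $1/(2N^4)$, this bounds the cost of $[a+1,b]$. We conclude with Lemma 2 and the relation $1-\beta_i=\sqrt\kappa/u_i$. ∎

### B.3 Proof of Lemma 5

Put $v=u/\sqrt\kappa$. By Proposition 1, we can fix $R>0$ with $u^2\mathcal E(R)<2$. For $i\ge1$, let $(\xi_n^i)_n$ be the trajectory of $|\cdot|$ on $\mathbb R$ starting from $z_i$. The soft thresholding formula gives $\xi_n^i=z_i-z_n$ for $n\le i$, and energy monotonicity gives $|\xi_n^i|\le z_i$ for all $n$.

Let $I$ be the set of integers $i$ with $(a+a')/2\le i\le b-Rv$, and put $m_n=e^{-\theta(n-a)/v}$. By (a) and (b),

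$$G(x)=\sum_{i\in I}\sqrt{m_i}\,|x^i|,\qquad x_n=\big(\sqrt{m_i}\,\xi_n^i\big)_{i\in I}$$

is a trajectory, with margin

$$S_n=\sum_{i\in I}m_i|\xi_n^i|\big(2(1-\kappa)-\kappa|\xi_n^i|\big).\tag{19}$$

It satisfies $G(x_0)\le N^3$ and $S_n\ge-N^5$. After scaling by $N^{-5}$, the lemma therefore reduces to showing that, for $\rho$ small enough,

$$S_n\ge0\quad(n\ge b),\qquad\min(S_n,\|x_n\|^2)\ge m_n\quad(a'\le n\le b).\tag{20}$$

Suppose that (20) fails along a sequence of data with $\rho\to0$. All limits below are taken along this sequence. We have $v\to\infty$ and $(a'-a)/v\to\infty$, so $I$ is eventually nonempty. Steps 1 and 2 will be used only for indices at most $b$. In these two steps we may thus replace $\beta_n$ by $\beta_b$ for $n>b$.

**Step 1: the arrival speed.** We have $v(1-\beta_n)=u/u_n=1+o(1)$ uniformly for $n\ge a$, and eventually $0\le v_a\le2v$. The recursion

$$v_{n+1}-v=\beta_n(v_n-v)+1-u/u_n$$

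gives $|v_n-v|\le ve^{-(n-a)/(2v)}+o(v)$. Hence $v_n/v\to1$ uniformly for $n\ge(a+a')/2$.

**Step 2: convergence to $\zeta$.** For $i\in I$ put

$$P_n^i=\frac{\xi_n^i}{v^2},\qquad Q_n^i=\frac{\xi_n^i-\xi_{n-1}^i}v,$$

and attach these values to the time $t=(n-i)/v$. There are subgradients $g_n^i\in\partial|\cdot|(\xi_{n+1}^i)$ such that

$$P_{n+1}^i-P_n^i=\frac{Q_{n+1}^i}v,\qquad Q_{n+1}^i-Q_n^i=-\frac1v\Big(\frac u{u_n}Q_n^i+g_n^i\Big).$$

At $n=i$ we have $P_i^i=0$ and $Q_i^i=-v_i/v\to-1$. For $n\ge i$, energy monotonicity gives $2|P_n^i|+(Q_n^i)^2\le1+o(1)$. The piecewise affine interpolants are therefore bounded and uniformly Lipschitz on $[0,\infty)$.

Take any choice of $i\in I$ along the sequence. Every locally uniform subsequential limit $(P,Q)$ starts at $(0,-1)$, satisfies $\dot P=Q$, and satisfies $\dot Q=-Q-\operatorname{sign}P$ on $\{P\ne0\}$. By Proposition 1 it equals $(\zeta,\dot\zeta)$. By the Arzelà–Ascoli theorem, the interpolants thus converge to $(\zeta,\dot\zeta)$ on bounded intervals, uniformly in $i\in I$.

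For negative times, that is for $a'\le n\le i$, Step 1 gives directly

$$P_n^i=(1+o(1))\,|t|=(1+o(1))\,\zeta(t)\quad\text{uniformly}.\tag{21}$$

**Step 3: coordinates that arrived early contribute nonnegatively.** At the index $i+\lfloor Rv\rfloor\le b$, the energy of $\xi^i$ is $v^2(\mathcal E(R)+o(1))$. It does not increase afterwards, whatever the later momenta. So eventually, for all $i\in I$ and all $n\ge i+Rv$,

$$\kappa|\xi_n^i|\le\tfrac12u^2\big(\mathcal E(R)+o(1)\big)\le1 .$$

The corresponding terms of (19) are nonnegative. In particular $S_n\ge0$ for all $n\ge b$.

**Step 4: positivity on $[a',b]$.** By Step 3, the second part of (20) must fail at some $n\in[a',b]$. The times $t_i=(n-i)/v$, $i\in I$, form a grid of mesh $1/v$. Its largest point tends to $+\infty$, and its smallest point is at most $R+1/v$. Along a subsequence, the smallest point converges to some $t_0\in[-\infty,R]$.

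Fix $R'>R$. By Step 3 we may discard the terms of (19) with $t_i>R'$. Since $m_i/m_n=e^{\theta t_i}$,

$$\frac{S_n}{m_nv^3}\ge\frac1v\sum_{t_i\le R'}e^{\theta t_i}|P_n^i|\big(2(1-\kappa)-u^2|P_n^i|\big)\longrightarrow\int_{t_0}^{R'}e^{\theta t}\big(2|\zeta|-u^2\zeta^2\big)\,dt .$$

The convergence follows from Step 2. On the negative half-line, (21) bounds the summands by a constant times $e^{\theta t}(|t|+t^2)$, which controls the tail.

Because $\theta>\Theta(u)$, we have $J(\theta)>u^2$. By (9), the limit is positive for $R'$ large enough. In the same way,

$$\liminf\frac{\|x_n\|^2}{m_nv^5}\ge\int_{t_0}^{R'}e^{\theta t}\zeta^2\,dt>0 .$$

Since $v\to\infty$, both $S_n/m_n$ and $\|x_n\|^2/m_n$ tend to infinity. This contradicts the choice of $n$ and proves (20). ∎

## References

[1] T. Alamo, P. Krupa, and D. Limon. Restart of accelerated first order methods with linear convergence under a quadratic functional growth condition. arXiv:2102.12387, 2021.

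[2] V. Apidopoulos, J.-F. Aujol, and Ch. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM Journal on Optimization*, 28(1), 2018.

[3] J.-F. Aujol, Ch. Dossal, H. Labarrière, and A. Rondepierre. FISTA restart using an automatic estimation of the growth parameter. Preprint, 2021.

[4] J.-F. Aujol, Ch. Dossal, H. Labarrière, and A. Rondepierre. Heavy ball momentum for non-strongly convex optimization. arXiv:2403.06930, 2024.

[5] J.-F. Aujol, Ch. Dossal, H. Labarrière, and A. Rondepierre. Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions. arXiv:2407.17063, 2024.

[6] J.-F. Aujol, Ch. Dossal, and A. Rondepierre. Convergence rates of the Heavy-Ball method under the Łojasiewicz property. *Mathematical Programming*, 198:195–254, 2023.

[7] J.-F. Aujol, Ch. Dossal, and A. Rondepierre. FISTA is an automatic geometrically optimized algorithm for strongly convex functions. *Mathematical Programming*, 2024. Numbering refers to the preprint version.

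[8] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[9] E. Benedetti, C. Castera, J.-F. Aujol, S. Rebegoldi, and L. Zanni. Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees. arXiv:2612.34960, 2026.

[10] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165(2):471–507, 2017.

[11] A. Chambolle and Ch. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166(3):968–982, 2015.

[12] L. Jiang, K. Tang, and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.

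[13] I. Kuruzov, A. Vyguzov, I. Dorofeev, and A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731, 2026.

[14] I. Necoara, Y. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175:69–107, 2019.

[15] S. Pokutta and B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

[16] J. Renegar and B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. *Foundations of Computational Mathematics*, 22, 2022.

[17] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17(153):1–43, 2016.
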